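\documentclass{article}
\usepackage[letterpaper,textwidth=6.50in,textheight=9.00in,centering]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,tabularx}
\usepackage[font=small,skip=3pt]{caption}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\pr}{p^{\rm r}}
\newcommand{\ps}{p^{\rm s}}
\newcommand{\Dinf}{D_\infty}
\newcommand{\Hrow}{H_{\rm row}}
\newcommand{\down}{d^{\rm own}}
\newcommand{\charge}{\mathrm{charge}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{Forward Accounting:\\A Simpler Proof of Certified Probability Floors\\for Internal Network Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

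\begin{abstract}
A deployed network that accepts learned changes to its hidden states needs a safety argument that is easy to check. Reference-Tail Trust (RTT), due to Khalili Sadaghiani and Nunez-Yanez, guarantees a probability floor for every node, a loss budget for every call, and no loss increase when its uncertainty sets contain the true slopes. We give a simpler proof of this theorem, for the same algorithm and with the same constants. The original proof bounds the gradient and Hessian of the whole remaining network throughout a tube, integrates these bounds along each update, and uses nonsmooth calculus for ReLU. We compare two runs that differ in one update and observe that two label-free sums cannot increase from one layer to the next. They start at the values computed by the checker, and at the output they bound the loss change and its linearization error. One difference-quotient calculation covers both tanh and ReLU. The only inequality quoted beyond elementary calculus and linear algebra is Hoeffding's lemma.
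\end{abstract}

\section{Introduction}\label{sec:intro}
An update to a deployed network can help on average and still harm a particular call. \citet{rtt} address this risk with Reference-Tail Trust. Learned steps are added to the hidden states of a frozen network, the \emph{incumbent}. A checker prices each step through the incumbent's remaining layers, called its \emph{tail}, and either releases the result or serves the incumbent's prediction. Their main result, Theorem~1 (certified internal admission), bounds the damage of the served prediction for every possible labeling.

We ask how little analysis this guarantee requires. The original proof introduces the tail loss as a function of the hidden state. It propagates bounds on the first two derivatives of this function backward, shows that a tube contains a continuum of counterfactual trajectories, and integrates the derivative bounds to return to the finite steps actually taken. For ReLU it calls on Clarke Jacobians and Lebourg's mean-value theorem. The conclusion, however, concerns only finitely many runs.

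Our proof works with those runs directly. Take two that differ in one step. Let $\Delta_j$ be their difference at depth $j$, let $u_j$ be its linear approximation, and write $|\cdot|$ for the vector of row norms. With the checker's own weights $\Lambda_j$ and $\Xi_j$, the sums
\begin{equation}
 \Lambda_j\cdot|\Delta_j|
 \qquad\text{and}\qquad
 \Psi_j=\Lambda_j\cdot|\Delta_j-u_j|+\tfrac12\,\Xi_j\cdot|\Delta_j|^2
 \label{eq:potentials}
\end{equation}
are nonincreasing in $j$. Each verification takes one line. Labels enter afterward, through a single identity for the softmax head.

The ingredients have earlier sources. The algorithm, its recursions, the theorem, and the telescoping comparison are those of \citet{rtt}, whose proof is the only previous one we know. Switching on one perturbation at a time is classical in numerical analysis and policy comparison \citep{hairer,kakade}. Differential verification propagates the difference of two executions forward \citep{reludiff}, and slope arithmetic replaces derivatives by difference quotients, also for nonsmooth functions \citep{krawczyk,schnurr}. Layerwise curvature bounds appear in \citet{singla} and \citet{entesari}; the latter also avoid Hessian tensors, by composing Lipschitz constants of Jacobians. Reading~\eqref{eq:potentials} as a reserve that pays for later errors is the potential method \citep{tarjan}. The softmax estimates are familiar from the exponential mechanism \citep{mcsherry,cesar}, and the coverage step is the rank argument of conformal prediction \citep{vovk}.

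Our contribution is to identify~\eqref{eq:potentials} as the quantities that RTT's recursions control. This removes the analysis of the tail loss and yields all three parts of the theorem from one forward comparison.

\section{Reference-Tail Trust: Runs, Bounds, and Release}\label{sec:model}
This section records everything the proof uses from Algorithm~1 of \citet{rtt}. The proposal, trims, and optimizer only choose the steps, which may be arbitrary for the deterministic claims.

\subsection{Hybrid runs and label-uniform damage}
Fix a call. A state $X$ is a matrix with $n$ rows, and $|X|\in\mathbb R^n$ lists their Euclidean norms. Squares and inequalities of vectors are entrywise. The incumbent has an initial state $H_0$, layers $F_0,\dots,F_{T-1}$, and a row-wise affine head followed by softmax. The head has class vectors $\mathbf w_c$, and $\Gamma=\max_{c,c'}\|\mathbf w_c-\mathbf w_{c'}\|$.

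RTT executes $H_{j+1}=F_j(H_j)+v_j$. A depth $\ell$ is \emph{accepted} if $v_\ell\ne0$, and sums over $\ell$ range over accepted depths unless stated otherwise. For $0\le k\le T$, \emph{run $k$} keeps only the first $k$ recorded steps:
\[
 X^k_0=H_0,\qquad X^k_{j+1}=F_j(X^k_j)+\mathbf 1\{j<k\}\,v_j .
\]
Its prediction is $p^k$. Thus $p^0=\pr$ is the incumbent's prediction and $p^T=p^\pi$ is the adapted one.

For row weights $w_i\ge0$ summing to one and labels $y$, let $J(p;y)=-\sum_iw_i\log p_{i,y_i}$. The served prediction $\ps$ has damage $\down=J(\ps;y)-J(\pr;y)$. Put $\Dinf(p_i\|q_i)=\max_c\log(p_{ic}/q_{ic})$ and $f_\ell=J(p^{\ell+1};y)-J(p^\ell;y)$. Telescoping, and maximizing each row's label separately, give
\begin{equation}
 J(p^\pi;y)-J(\pr;y)=\sum_\ell f_\ell,
 \qquad
 \max_y\,[J(q;y)-J(p;y)]=\sum_iw_i\Dinf(p_i\|q_i).
 \label{eq:basic}
\end{equation}

\subsection{Layer bounds and the three recursions}\label{sec:bounds}
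The checker's layer factors form nonnegative matrices $A_j$ and, for smooth layers, $B_j$ and $M_j$. From them it computes
\begin{equation}
 \begin{aligned}
 r_0&=0, & r_{j+1}&=A_jr_j+|v_j|,\\
 \Lambda_T&=\Gamma w, & \Lambda_j&=A_j^\top\Lambda_{j+1},\\
 \Xi_T&=\tfrac14\Gamma^2w,\qquad & \Xi_j&=B_j^\top\Xi_{j+1}+M_j^\top\Lambda_{j+1}.
 \end{aligned}\label{eq:rec}
\end{equation}
The tube at depth $j$ is $\mathcal T_j=\{X:|X-H_j|\le r_j\}$. The factors are \emph{valid} if, whenever $X$ and $X+\Delta$ lie in $\mathcal T_j$, the increment $\Delta'=F_j(X+\Delta)-F_j(X)$ satisfies
\begin{equation}
 |\Delta'|\le A_j|\Delta|
 \label{eq:L1}
\end{equation}
and, for a smooth layer and every matrix $u$,
\begin{equation}
 |\Delta'|^2\le B_j|\Delta|^2,
 \qquad
 |\Delta'-F_j'(X)u|\le A_j|\Delta-u|+\tfrac12M_j|\Delta|^2 .
 \label{eq:L2}
\end{equation}
These conditions concern one layer at a time. Appendix~\ref{app:layers} proves them for RTT's explicit factors, with which~\eqref{eq:rec} is exactly RTT's tube and pair of contracts.

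\subsection{Charges and the release rule}\label{sec:release}
An accepted step has coordinates $v_\ell=Q_\ell x_\ell$. Its \emph{slope} $a_\ell=a_\ell(y)$ is the gradient at $x=0$ of the loss obtained by running the tail from $F_\ell(H_\ell)+Q_\ell x$. Its \emph{remainder model} is
\[
 b_\ell=\begin{cases}
 \tfrac12\,\Xi_{\ell+1}\cdot|v_\ell|^2,&\text{for a smooth tail},\\[2pt]
 \sum_iw_i\mathrm{KL}(p^\ell_i\|p^{\ell+1}_i),&\text{for a tail that is affine along the step, as at }\ell=T-1 .
 \end{cases}
\]
For other tails RTT prescribes no formula. Its theorem assumes a validated $b_\ell\ge0$ with $f_\ell\le a_\ell^\top x_\ell+b_\ell$, and we keep that assumption for those tails only.

The checker takes $\charge_\ell$ to be one of the following, or a minimum of them:
\[
 \sigma_\ell=\Lambda_{\ell+1}\cdot|v_\ell|,
 \qquad
 \mathrm{env}^+_\ell=\max_y a_\ell(y)^\top x_\ell+b_\ell,
 \qquad
 C^+_\ell=\sum_iw_i\Dinf(p^\ell_i\|p^{\ell+1}_i).
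\]
For a nonsmooth tail, the envelope $\mathrm{env}^+_\ell$ is replaced by an interval upper bound on $C^+_\ell$ (Appendix~\ref{app:layers}). Given a slope estimate $\hat a_\ell$, a positive-definite covariance $\hat\Sigma_\ell$, a radius $\kappa_\ell\in[0,\infty]$, a regularization term $\mathcal R_\ell\ge0$, and a safety factor $0<\omega<1$, set
\[
 m_\ell=\hat a_\ell^\top x_\ell+\kappa_\ell\|\hat\Sigma_\ell^{1/2}x_\ell\|,
 \qquad
 \Phi_\ell=m_\ell+(b_\ell+\mathcal R_\ell)/\omega .
\]
RTT serves $\ps=p^\pi$ only if
\begin{equation}
 \max_i\Gamma r_{T,i}\le\Hrow,
 \qquad \sum_\ell\charge_\ell\le H^+,
 \qquad \Phi_\ell\le0\ \text{ at every accepted depth}.
 \label{eq:tests}
\end{equation}
It may repeat these tests with tighter valid factors. If they still fail, it falls back to $\ps=\pr$.

\subsection{Depth-by-depth calibration}\label{sec:cal}
The score at depth $\ell$ is $s_\ell=\|\hat\Sigma_\ell^{-1/2}(a_\ell-\hat a_\ell)\|$, or zero if no direction is available there. The depth is \emph{covered} if $s_\ell\le\kappa_\ell$. The algorithm first uses $\kappa_\ell$ when it chooses $v_\ell$, so for a fixed policy $s_\ell$ depends only on the episode (a call with its labels) and on earlier radii.

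Depths that may receive a step are \emph{open}. They are assigned levels $\delta_\ell\ge0$ summing to $\delta_{\rm cov}<1$ and are calibrated in increasing order, each on its own batch of $N$ episodes with the earlier radii frozen. The radius $\kappa_\ell$ is the $k_\ell$-th smallest score in the batch, where $k_\ell=\lceil(1-\delta_\ell)(N+1)\rceil$, and is infinite if $k_\ell>N$.

\section{Deterministic Guarantees and Calibrated Coverage}\label{sec:theory}
We state the theorem, isolate the comparison that implies it, and describe what has been simplified. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{The admission theorem}
\begin{theorem}[Certified internal admission; \citealp{rtt}]\label{thm:main}
Suppose that the checker's factors and any nonsmooth remainder models are valid. For a floating-point incumbent, suppose also that the certificate includes the numerical allowances (Appendix~\ref{app:float}). Then the following hold for every proposal, episode, and label vector.

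\noindent(i) Every row has $\Dinf(\pr_i\|\ps_i)\le\Hrow$, and $\down\le\sum_iw_i\Dinf(\pr_i\|\ps_i)\le H^+$.

\noindent(ii) A fallback has $\down=0$. A release has $\down=-\mathcal D_T+\mathcal P_T-\mathcal S_T$, where the certified descent, the slope shortfall, and the slack are
\begin{gather*}
 \mathcal D_T=-\sum_\ell\Phi_\ell\ge0,
 \qquad
 \mathcal P_T=\sum_\ell(a_\ell^\top x_\ell-m_\ell)_+\ge0,\\
 \mathcal S_T=\sum_\ell\Big[(a_\ell^\top x_\ell+b_\ell-f_\ell)+(m_\ell-a_\ell^\top x_\ell)_+
 +\frac{(1-\omega)b_\ell+\mathcal R_\ell}{\omega}\Big].
\end{gather*}
Each of the three terms in the bracket is nonnegative.

\noindent(iii) If all accepted depths are covered, then $\mathcal P_T=0$ and $\down\le0$. If the policy is fixed before the calibration of Section~\ref{sec:cal}, and the calibration and test episodes are exchangeable, this event has marginal probability at least $1-\delta_{\rm cov}$. For a policy selected from data, the probability bound holds after fresh calibration or under a simultaneous guarantee for all selectable policies; otherwise it can fail.
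\end{theorem}

The first inequality in (i) is the probability floor $\ps_{ic}\ge e^{-\Hrow}\pr_{ic}$. The three quantities in (ii) are the ones defined in the original proof.

\subsection{One forward comparison}
\begin{lemma}[Forward comparison]\label{lem:forward}
With valid factors, $X^k_j\in\mathcal T_j$ for all $k$ and $j$. Moreover, for every row, accepted depth, and label vector,
\[
 \text{(a) }\ \Dinf(\pr_i\|p^\pi_i)\le\Gamma r_{T,i},
 \qquad
 \text{(b) }\ f_\ell\le\sigma_\ell,
 \qquad
 \text{(c) }\ f_\ell\le a_\ell^\top x_\ell+b_\ell,
\]
where (c) is asserted for smooth and affine tails.
\end{lemma}

Just after the step, the difference of the two runs and its linearization both equal $v_\ell$. The sums in~\eqref{eq:potentials} therefore start at $\sigma_\ell$ and at the quadratic $b_\ell$. In $\Psi_j$, the first term prices the linearization error accumulated so far, and the second is a reserve. At each layer the reserve pays for the new error, and what remains at depth $T$ pays for the curvature of the softmax loss. Part (i) of the theorem follows by summing over steps, and part (ii) records the gaps in a chain of inequalities that begins with (c).

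\subsection{What the comparison replaces}
Table~\ref{tab:compare} sets the two proofs side by side. The main saving is that no derivative of a composed network is estimated, so no such estimate has to be integrated back into a finite loss change. The tube induction, the telescoping sum, and the reasoning for (iii) are retained, with the tube needed only for the $T+1$ runs. Hoeffding's lemma takes the place of the closely related variance bound used in the original.

\begin{table}[ht]\centering\small
\caption{Ingredients of the two proofs. Numbers in the middle column refer to \citet{rtt}.}\label{tab:compare}
\begin{tabularx}{\linewidth}{lYY}\toprule
Task & Original proof & Present proof\\\midrule
Propagation & gradient and Hessian of every tail loss at every tube state (Proposition~3) & two nonincreasing sums along one pair of runs\\
Enclosure & continuations from all points of every step segment (Lemma~7) & $T+1$ runs\\
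Finite steps & mean-value and Taylor bounds for the whole tail & no separate step\\
Activations & Jacobian bounds for tanh; Clarke Jacobians and Lebourg's theorem for ReLU (Lemmas~1--2) & one difference-quotient calculation and a scalar Taylor bound\\
Head & terminal derivative bounds and a separate oscillation bound & one identity, bounded in two ways\\
\bottomrule\end{tabularx}
\end{table}

\section{Conclusion}
RTT's checker evaluates three recursions, and each corresponds to one forward inequality: the runs stay in the tube, their weighted difference does not grow, and their linearization error plus a quadratic reserve does not grow. With one softmax identity and a rank count, these give the whole admission theorem. The algorithm and its constants are unchanged. As in the original theorem, sound arithmetic and any externally supplied remainder model remain assumptions on the checker.

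\section*{Use of AI Tools}
An AI system produced the arguments and the text of this paper. The proofs have not been checked by a proof assistant.

\appendix
\section{Layers and their factors}\label{app:layers}
\textbf{Explicit factors.} Drop the depth index and consider
\begin{equation}
 F(X)=K+\beta X+\gamma\,\phi(PXW+K'),
 \label{eq:layer}
\end{equation}
where $K,K'$ are constant, $\beta,\gamma\ge0$, $P$ has nonnegative entries, and $\phi$ is tanh, ReLU, or the identity. RTT's main incumbent has $\phi=\tanh$, row-stochastic $P$, $\beta=(1-\alpha)(1-\tau)$, and $\gamma=(1-\alpha)\tau$, for its skip weight $\alpha$ and step size $\tau$. APPNP, GCN, and GCNII layers also have the form~\eqref{eq:layer}.

On the tube, pre-activation $(i,k)$ stays in the interval $I_{ik}$ with center $(PHW+K')_{ik}$ and radius $(Pr)_i\|W_{:,k}\|$. Let $\Theta_{ik}\subseteq[0,1]$ be the smallest interval containing the one-sided derivatives of $\phi$ on $I_{ik}$, and let $\bar\theta_{ik}=\max\Theta_{ik}$. Take any $L_i\ge\|W\diag(\bar\theta_i)\|_2$ and, for smooth $\phi$, any $\mu_i\ge\|W\|_2^2\max_k\max_{I_{ik}}|\phi''|$. Set
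\[
 A=\beta I+\gamma\diag(L)P,\qquad
 B=(\beta+\gamma)\big(\beta I+\gamma\diag(L^2)P\big),\qquad
 M=\gamma\diag(\mu)P .
\]
The factors at depth $j$ use only $H_j$ and $r_j$, so~\eqref{eq:rec} is not circular.

RTT's factors are of this kind. Its $\mu_i$ is the stated bound. Its $L_i^2$ is the smaller of $\|W\|_2^2$ and $\|W_q\diag(\bar\theta_i)\|_2^2+\|W-W_q\|_2^2\max_k\bar\theta_{ik}^2$, where $W_q$ is a truncated singular value decomposition of $W$. Both qualify, because $\bar\theta_{ik}\le1$ and $W^\top W\preceq W_q^\top W_q+\|W-W_q\|_2^2I$. So does the exact norm, which is available for re-certification.

\begin{lemma}[One layer]\label{lem:layer}
These factors satisfy~\eqref{eq:L1}. If $\phi$ is smooth and $P$ is row-stochastic, they also satisfy~\eqref{eq:L2}.
\end{lemma}
\noindent\emph{Proof.} For gates $\theta_{ik}\in\Theta_{ik}$, define the linear map $G_\theta e=\beta e+\gamma\,\theta\odot(PeW)$. Row $i$ of $\theta\odot(PeW)$ has norm at most $\|(Pe)_iW\diag(\bar\theta_i)\|\le L_i(P|e|)_i$, so $|G_\theta e|\le A|e|$. Put $z=PXW+K'$ and $h=P\Delta W$. Both $z_{ik}$ and $z_{ik}+h_{ik}$ lie in $I_{ik}$, and a difference quotient of $\phi$ is an average of its derivative. Hence $\phi(z+h)-\phi(z)=\theta\odot h$ for some such gates. This says $\Delta'=G_\theta\Delta$ and proves~\eqref{eq:L1}.

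If $P$ is row-stochastic, the weights $\beta,\gamma P_{i1},\dots,\gamma P_{in}$ sum to $\beta+\gamma$, and Cauchy--Schwarz gives $|\Delta'|^2\le(A|\Delta|)^2\le B|\Delta|^2$. For smooth $\phi$ we have $F'(X)=G_{\phi'(z)}$, and therefore
\[
 \Delta'-F'(X)u=G_{\phi'(z)}(\Delta-u)+\gamma R,
 \qquad R=\phi(z+h)-\phi(z)-\phi'(z)\odot h .
\]
The scalar Taylor bound $|R_{ik}|\le\frac12h_{ik}^2\max_{I_{ik}}|\phi''|$ yields
\[
 \|R_i\|\le\sum_k|R_{ik}|\le\tfrac12\mu_i\|(P\Delta)_i\|^2\le\tfrac12\mu_i(P|\Delta|^2)_i,
\]
which completes~\eqref{eq:L2}. \qed

\medskip\noindent\textbf{The ReLU enclosure.} All runs lie in the tube (Lemma~\ref{lem:forward}), so the identity $\Delta'=G_\theta\Delta$ applies at every layer after a step. It gives
\[
 X^{\ell+1}_T-X^\ell_T=G_{\theta_{T-1}}\cdots G_{\theta_{\ell+1}}v_\ell ,
\]
with each gate in $\{0\}$, $\{1\}$, or $[0,1]$ according to the unit's status on the tube. These are the products enclosed by RTT's interval Jacobians. Any upper bound for the divergence from $p^\ell$ over that enclosure is thus an upper bound on $C^+_\ell$.

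\medskip\noindent\textbf{Other layers.} For a general layer, validity of the factors is a hypothesis, as in the original theorem. Derivative bounds are covered by our formulation. If $|F'(X)e|\le A|e|$, $|F'(X)e|^2\le B|e|^2$, and $|F''(X)[e,e]|\le M|e|^2$ on the convex tube, integration from $X$ to $X+\Delta$ gives~\eqref{eq:L1} and~\eqref{eq:L2}. For a composite block, smooth or not, bounds of the form~\eqref{eq:L1} multiply along compositions and add across branches.

\section{Proofs}\label{app:proofs}
This appendix uses real arithmetic. We quote Hoeffding's lemma \citep{hoeffding}: a random variable $\xi$ with values in an interval of length $\lambda$ satisfies $\log\E e^\xi\le\E\xi+\lambda^2/8$.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:forward}.} \emph{Hidden states.} Every run starts at $H_0$. If $X^k_j\in\mathcal T_j$, then~\eqref{eq:L1} gives
\[
 |X^k_{j+1}-H_{j+1}|\le|F_j(X^k_j)-F_j(H_j)|+|v_j|\le A_jr_j+|v_j|=r_{j+1}.
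\]
So all runs stay in the tube, and the layer bounds apply to any two of them.

Fix $\ell$ and put $\Delta_j=X^{\ell+1}_j-X^\ell_j$. Then $\Delta_{\ell+1}=v_\ell$, and neither run receives a later step. For a smooth or affine tail, define the linearization by $u_{\ell+1}=v_\ell$ and $u_{j+1}=F_j'(X^\ell_j)u_j$. For $\ell<j<T$, \eqref{eq:rec} and~\eqref{eq:L1} give
\[
 \Lambda_{j+1}\cdot|\Delta_{j+1}|\le\Lambda_{j+1}\cdot A_j|\Delta_j|=\Lambda_j\cdot|\Delta_j| .
\]
For a smooth tail, with $\Psi_j$ as in~\eqref{eq:potentials}, \eqref{eq:rec} and~\eqref{eq:L2} give
\[
 \Psi_{j+1}\le\Lambda_{j+1}\cdot\big(A_j|\Delta_j-u_j|+\tfrac12M_j|\Delta_j|^2\big)
 +\tfrac12\,\Xi_{j+1}\cdot B_j|\Delta_j|^2=\Psi_j .
\]
Consequently $\Lambda_T\cdot|\Delta_T|\le\sigma_\ell$ and, for a smooth tail, $\Psi_T\le\Psi_{\ell+1}=b_\ell$.

\emph{The head.} Suppose a terminal row moves by a vector $\Delta$, changing its prediction from $p$ to $p'$. For a label $y$, let $g=\mathbf w_c-\mathbf w_y$ with the class $c$ drawn from $p$. The definition of softmax gives
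\begin{equation}
 \log\frac{p_y}{p'_y}=\log\E\,e^{\langle g,\Delta\rangle}.
 \label{eq:head}
\end{equation}
The values of $g$ have norms and mutual distances at most $\Gamma$. Bounding the exponent directly, or applying Hoeffding's lemma, we obtain for every vector $u$
\begin{equation}
 \log\frac{p_y}{p'_y}\le\Gamma\|\Delta\|,
 \qquad
 \log\frac{p_y}{p'_y}\le\E\langle g,u\rangle+\Gamma\|\Delta-u\|+\tfrac18\Gamma^2\|\Delta\|^2 .
 \label{eq:headbounds}
\end{equation}
The first bound, applied to runs $0$ and $T$, proves (a). Now apply both bounds to row $i$ of runs $\ell$ and $\ell+1$, with $u=u_{T,i}$, and sum with the weights $w_i$. The gradient of~\eqref{eq:head} at $\Delta=0$ is $\E g$, so the chain rule gives $\sum_iw_i\E\langle g_i,u_{T,i}\rangle=a_\ell^\top x_\ell$. Hence
\[
 f_\ell\le\Lambda_T\cdot|\Delta_T|,
 \qquad
 f_\ell\le a_\ell^\top x_\ell+\Psi_T ,
\]
which proves (b) and the smooth case of (c).

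For an affine tail, $\Delta_T=u_T$. By~\eqref{eq:head}, the difference $\log(p_y/p'_y)-\E\langle g,\Delta\rangle$ does not depend on $y$, and averaging over $y\sim p$ shows that it equals $\mathrm{KL}(p\|p')$. So (c) holds with equality. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}.} A fallback has $\ps=\pr$, so its divergences and damage vanish. For the deterministic claims, consider a release. Then~\eqref{eq:tests} holds and $\down=\sum_\ell f_\ell$. Inequality (c) holds at every accepted depth, by Lemma~\ref{lem:forward} or by the assumption on other tails.

(i) The row bound is (a) together with the first test. Every charge is at least $f_\ell$: for $\sigma_\ell$ by (b), for $\mathrm{env}^+_\ell$ by (c), and for $C^+_\ell$ by~\eqref{eq:basic}. The second test therefore gives $\down\le H^+$ for every $y$. Maximize over $y$ and use~\eqref{eq:basic}.

(ii) Put $e_\ell=(a_\ell^\top x_\ell-m_\ell)_+$. Then
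\[
 f_\ell\ \le\ a_\ell^\top x_\ell+b_\ell\ \le\ m_\ell+e_\ell+b_\ell\ \le\ \Phi_\ell+e_\ell .
\]
The three gaps in this chain are, in order, the three terms in the bracket defining $\mathcal S_T$. Summing over $\ell$ gives the identity, and the third test gives $\mathcal D_T\ge0$.

(iii) At a covered depth, Cauchy--Schwarz gives $(a_\ell-\hat a_\ell)^\top x_\ell\le\kappa_\ell\|\hat\Sigma_\ell^{1/2}x_\ell\|$, so $e_\ell=0$. If all accepted depths are covered, then $\mathcal P_T=0$, and $\down\le0$ by (ii).

Fix an open depth $\ell$. Permuting its batch together with the test episode leaves the earlier radii unchanged, so these $N+1$ scores are exchangeable. The test score exceeds $\kappa_\ell$ exactly when at least $k_\ell$ of the other scores are strictly smaller. At most $N+1-k_\ell\le\delta_\ell(N+1)$ of the scores have this property, with or without ties. Thus $\Pr(s_\ell>\kappa_\ell)\le\delta_\ell$, and a union bound over the open depths gives the claim.

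With fresh calibration after selection, condition on the selection data and apply this argument. A simultaneous coverage event includes the selected policy by definition. To see that some precaution is needed, take one open depth with $k_\ell\le N$ and independent, identically distributed continuous scores. Calibrate many copies of one policy on separate batches and select the smallest radius. Its coverage tends to zero as the number of copies grows. \qed

\begin{remark}[Crossing a kink]
The proof for step $\ell$ uses~\eqref{eq:L2} only at $X=X^\ell_j$, so the factors may be anchored at that run, in the sense of \citet{entesari}. For ReLU and $z\ne0$,
\[
 0\le\phi(z+h)-\phi(z)-\phi'(z)h\le(|h|-|z|)_+\le h^2/(4|z|).
\]
Suppose the layers have the form~\eqref{eq:layer} with row-stochastic $P$, and no pre-activation $z_{ik}$ vanishes on the tail of run $\ell$. Then both lemmas go through with $\mu_i=\|W\|_2^2/(2\min_k|z_{ik}|)$. This gives a valid, possibly large, quadratic remainder for a step that crosses kinks, where no Hessian bound exists. Theorem~\ref{thm:main} does not depend on this remark.
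\end{remark}

\section{Numerics and the checker}\label{app:float}
\textbf{Rounding errors are additional steps.} If no depth is accepted, the two machine executions coincide. Otherwise count depths from the first accepted one, where both hold the same stored state. The stored adapted states satisfy $H_{j+1}=F_j(H_j)+v_j+\epsilon_j$, with validated bounds $|\epsilon_j|\le\bar\epsilon_j$ that are added to the recursion for $r_{j+1}$. Switch on $v_0,\epsilon_0,v_1,\epsilon_1,\dots$ one at a time, in real arithmetic. The proof of Lemma~\ref{lem:forward} keeps all these runs in the tube, gives the same bounds for each $v_\ell$, and bounds the loss change due to $\epsilon_j$ by $\Lambda_{j+1}\cdot\bar\epsilon_j$.

Let $\pr$ and $p^\pi$ now denote the machine outputs, and let $\eta_i$ be the validated allowance for $\Dinf(\pr_i\|p^{\rm first}_i)+\Dinf(p^{\rm last}_i\|p^\pi_i)$. It covers the incumbent's forward error and the evaluation of the head. Adding log-ratios gives
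\[
 \Dinf(\pr_i\|p^\pi_i)\le\Gamma r_{T,i}+\eta_i,
 \qquad
 J(p^\pi;y)-J(\pr;y)=\sum_\ell f_\ell+\nu,
 \quad
 \nu\le\bar\nu:=w\cdot\eta+\sum_j\Lambda_{j+1}\cdot\bar\epsilon_j .
\]

\noindent\textbf{Including the allowances.} The floating-point hypothesis means that $\eta_i$ is added in the row test, and that nonnegative shares $\bar\nu_\ell$ summing to $\bar\nu$ are added to the charges and remainders of the accepted depths. Write $\nu=\sum_\ell\nu_\ell$ with $\nu_\ell\le\bar\nu_\ell$ and replace $f_\ell$ by $f_\ell+\nu_\ell$. The proof of Theorem~\ref{thm:main} then applies unchanged. A checker that deducts the allowances from the budgets alone still obtains (i), but the argument for (iii) then gives only $\down\le\bar\nu$. Outward rounding is harmless: the proof needs only ``$\ge$'' in~\eqref{eq:rec}, and a test passed by an upper bound is passed by the exact value.

\end{document}
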